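# Exact asymptotic regret of well-separated demand learning with limited price changes in a backlog inventory system

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A firm sets prices and order-up-to levels for $T$ periods, learns its demand from data, and may change its price at most $m$ times. For a well-separated customer response, Chen and Chao (2019) obtained regret $O(T^{1/(m+1)})$ with change dates fixed in advance. We determine the optimal leading term, including its constant, for every fixed $m\ge1$ and for every budget $m=m(T)\to\infty$. We assume a smooth response function and a unique optimal decision whose price is interior and satisfies the strict second-order condition. Two algorithms that choose their change dates from the data achieve this leading term at every such instance. No policy with the same initial price has a smaller leading term on average over any ball of such instances. Unless the optimal price is constant on the ball, every predetermined schedule is strictly suboptimal there when $m\ge2$ is fixed, and when $m\to\infty$ with $m=O(\log T)$. If $m\to\infty$ and $m=o(\log T)$, it loses an asymptotic factor of at least $2e^\gamma\approx3.56$, where $\gamma$ is Euler's constant.

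**KEYWORDS**

Backlog inventory control; demand learning; limited price changes; adaptive change dates; exact regret constants

## 1. Introduction

A firm that can revise its price only a few times must decide which prices to charge and when to revise them. Chen and Chao (2019) studied this problem in a backlog inventory system with unknown demand. Their main theorem concerns the well-separated case, in which every price is informative. It gives regret $O(T^{1/(m+1)})$ with $m$ price changes, and a companion theorem gives regret $O(\log T)$ with $O(\log T)$ changes. Both algorithms follow a predetermined calendar.

These orders cannot be improved. However, they leave open how much profit must be lost, what an additional change is worth once the budget is logarithmic, and whether a calendar is a good way to spend the budget.

This article answers these questions for well-separated models with a smooth response and a unique, interior, nondegenerate optimum. Let $Z$ be standard normal. For fixed $m$, the optimal regret has leading term

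$$
(m+1)\Big[\ell\,\kappa_1\,\kappa^{m-1}\,T\prod_{j=1}^m\big(\mathbb E|Z|^{2/j}\big)^j\Big]^{1/(m+1)}.
$$

Here $\ell$ is the loss per period at the initial price. The constants $\kappa_1$ and $\kappa$ are explicit ratios of profit curvature to Fisher information, at the initial and the optimal price respectively. For $m\to\infty$ at any speed, the leading term is

$$
\kappa\,(m+1)\,\psi^{-1}\!\Big(\frac{\log T}{m+1}\Big),\qquad \psi(x)=\mathbb E\log(\sqrt x+Z)^2-\mathbb E\log Z^2 .
$$

The upper bounds hold at each instance, for algorithms that do not know the instance. The lower bounds hold on average over every ball of instances, for all randomized policies with the same initial price and arbitrary data-dependent change dates. Together they give the asymptotic minimax regret.

We also prove larger lower bounds for predetermined schedules. The improvement therefore cannot be obtained by retuning the stage lengths or estimators of the earlier algorithms. It comes from the fact that a firm finds out, during a stage, how good its current price happens to be. It can keep a good price longer and abandon a poor one sooner.

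### 1.1. Comparisons with the literature

The closest works are Chen and Chao (2019), whose model we use, and Chen, Chao and Wang (2020). The latter obtains the same orders under censored demand, with lower bounds of matching order. For pricing without inventory, Broder and Rusmevichientong (2012) introduced the well-separated condition and established the order $\log T$, and Broder (2011) studied limited price changes. These results determine the regret up to constant factors. Our model includes well-separated pricing with one customer per period and no inventory costs, and to our knowledge our formulas for limited budgets are new in that case too.

Cheung, Simchi-Levi and Wang (2017) obtain iterated-logarithmic regret when there are finitely many candidate demand curves. Sherman and Koren (2021) study regret orders for online convex optimization under a switching budget.

The advantage of threshold rules over calendars is well known in event-triggered control. Åström and Bernhardsson (2002) demonstrated it for linear diffusions, and Rabi, Moustakides and Baras (2012) studied a hard limit on the number of samples. Ornee and Sun (2021) treat stable and unstable Ornstein–Uhlenbeck processes. In logarithmic time, the Gaussian idealization of our problem is a sampling problem for an unstable Ornstein–Uhlenbeck process, and the threshold in Algorithm II follows this literature. In our setting the model is unknown, the information depends on the price, and the budget must hold on every sample path.

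We also borrow several standard ideas. Choosing a sample size from a pilot sample goes back to Stein (1945). Normal approximation of posteriors, and smoothing by added noise, belong to Le Cam's asymptotic theory (Le Cam and Yang, 2000). Algorithm II enforces its budget by the token-bucket device of communication networks.

### 1.2. Structure of this article

Section 2 gives the model and assumptions. Section 3 presents the algorithms with their upper and lower bounds. Section 4 evaluates the constants, and Section 5 concludes. All proofs are in the Appendix.

## 2. Model formulation

Prices lie in $\mathcal P=[p^l,p^h]$, and order-up-to levels lie in a finite set $\mathcal Y$ of consecutive nonnegative integers. The firm enters period $t$ with inventory $x_t$, where $x_1=0$. It chooses $p_t\in\mathcal P$ and $y_t\in\mathcal Y$ with $y_t\ge x_t$.

Then $D_t$ potential customers arrive. The $D_t$ are independent with common law $w$ on $\{d^l,\dots,d^h\}$, where $d^h\ge1$. Each customer buys independently with probability $r(p_t,z)$, where $z$ lies in a compact interval $\mathcal Z$. The firm observes $D_t$ and the number $S_t$ of buyers. Unmet demand is backlogged, so $x_{t+1}=y_t-S_t$.

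The unknown *instance* is $\theta=(z,w)$. We drop one coordinate of $w$, so that the set $\Theta$ of instances has nonempty interior. With holding cost $h$ and backlog cost $b$, the one-period profit is

$$
G(p,y,\theta)=\mathbb E\big[pS-h(y-S)^+-b(S-y)^+\big].
$$

Let $G^*(\theta)$ be its maximum and $(p^*(\theta),y^*(\theta))$ a measurably selected maximizer. A clairvoyant earns $G^*(\theta)$ in each period. The regret of a nonanticipating, possibly randomized policy is therefore

$$
R(T,\theta)=\mathbb E\sum_{t=1}^T\big[G^*(\theta)-G(p_t,y_t,\theta)\big].
$$

A policy may change its price at most $m$ times on every sample path. As in Chen and Chao (2019), the initial price $\hat p_1$ is an input; Corollary 1 lets the firm choose it. A policy has a *predetermined schedule* if it can change price only at $m$ deterministic dates. To use an inventory *target* $\hat y$ means to set $y_t=\max\{x_t,\hat y\}$.

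**Assumption 1.** The function $r$ is three times continuously differentiable near $\mathcal P\times\mathcal Z$. On $\mathcal P\times\mathcal Z$ it satisfies $0<r<1$ and $r_z:=\partial r/\partial z\ne0$.

Assumption 1 is in force throughout. For smooth $r$, its inequalities are equivalent to the well-separated conditions of Chen and Chao (2019).

**Definition 1.** An interior point $\theta$ of $\Theta$ is *regular* if $G(\cdot,\cdot,\theta)$ has a unique maximizer, $p^*(\theta)\in(p^l,p^h)$, and

$$
H(\theta):=-\tfrac12\,\partial_p^2G(p^*(\theta),y^*(\theta),\theta)>0 .
$$

Chen and Chao also assume a unique maximizer with an interior price. Smoothness, interiority of $\theta$ and $H>0$ are additions to the conditions in their main text. The set $\Theta^\circ$ of regular instances is open. On it, $y^*$ is locally constant and, by the implicit function theorem, $p^*$ is twice continuously differentiable.

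Let $I(p,\theta)$ be the Fisher information of one observation $(D,S)$ at price $p$. Its inverse is block diagonal, with blocks $r(1-r)/(r_z^2\,\mathbb ED)$ and $\operatorname{diag}(w)-ww^\top$. Define

$$
\begin{aligned}
\ell(p,\theta)&=G^*(\theta)-\max_{y}G(p,y,\theta),\\
\sigma^2(p,\theta)&=\nabla p^*(\theta)^\top I(p,\theta)^{-1}\nabla p^*(\theta),\\
\kappa(p,\theta)&=H(\theta)\,\sigma^2(p,\theta).
\end{aligned}
$$

We write $\sigma^2(\theta)$ and $\kappa(\theta)$ for the values at $p=p^*(\theta)$. At nonregular instances we set $\sigma^2=\kappa=0$, so that the algorithms are always defined.

The *estimate* from a set of periods with a common price $p$ is the maximum likelihood estimate $(\hat z,\hat w)$. Thus $\hat w$ is the empirical law of the arrivals, and $\hat z\in\mathcal Z$ makes $r(p,\hat z)$ closest to $\sum S_t/\sum D_t$. If nobody arrives, $\hat z$ is arbitrary.

Finally, $\langle f\rangle_B$ denotes the Lebesgue average of $f$ over a ball $B$, and

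$$
q=T^{1/(m+1)},\qquad \rho=(m+1)(q-1).
$$

## 3. Learning algorithms and their regrets

### 3.1. A fixed number of price changes

Put $\mu_j=(\mathbb E|Z|^{2/j})^j$, $M_0=1$ and $M_j=\mu_1\cdots\mu_j$. Define

$$
c_m(p,\theta)=(m+1)\big[M_m\,\ell(p,\theta)\,\kappa(p,\theta)\,\kappa(\theta)^{m-1}\big]^{1/(m+1)}.
$$

#### Algorithm I

The inputs are $\hat p_1$, any target $\hat y_1$, and $\epsilon\in(0,1)$. For stages $i=1,\dots,m$, put $j=m+1-i$ and perform the following steps.

**Step 1: Evaluating the current price.** Use $(\hat p_i,\hat y_i)$ for $\lceil q^{i-1/2}\rceil$ periods, and let $\tilde\theta_i$ be the estimate from these periods. Compute

$$
\tilde\ell_i=q^{i-1}\ell(\hat p_i,\tilde\theta_i),\qquad \tilde B_i=M_j\,\kappa(\hat p_i,\tilde\theta_i)\,\kappa(\tilde\theta_i)^{j-1}.
$$

If $i=1$, replace $\hat y_1$ by a maximizer of $G(\hat p_1,\cdot,\tilde\theta_1)$.

**Step 2: Choosing the stage length.** Let $u_i$ minimize

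$$
\tilde\ell_i\,u+j(\tilde B_i/u)^{1/j}\quad\text{over }u\in[\epsilon^i,1/\epsilon]. \tag{1}
$$

Keep $(\hat p_i,\hat y_i)$ for $\lceil u_iq^i\rceil$ further periods.

**Step 3: Estimation and optimization.** Let $\hat\theta_i$ be the estimate from the periods of Step 2. Set $(\hat p_{i+1},\hat y_{i+1})=(p^*(\hat\theta_i),y^*(\hat\theta_i))$.

Stage $m+1$ uses $(\hat p_{m+1},\hat y_{m+1})$ until period $T$.

In units of $q$, the first term of (1) estimates the cost of keeping the current price. The second estimates the regret of all later stages. Step 1 takes a negligible part of the stage, but for $i\ge2$ it is much longer than the sample that produced $\hat p_i$. It therefore reveals the error in $\hat p_i$.

**Theorem 1.** Fix $m\ge1$. There is a choice $\epsilon=\epsilon_T$, independent of $\theta$ and $\hat p_1$, for which Algorithm I satisfies

$$
R(T,\theta)\le\big(c_m(\hat p_1,\theta)+o(1)\big)\,T^{1/(m+1)}.
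$$

The error is uniform over $\hat p_1\in\mathcal P$ and over $\theta$ in any compact subset of $\Theta^\circ$.

A policy can do better at a single instance by guessing it. The next result shows that it cannot do better on average over any neighborhood.

**Theorem 2.** Fix $m\ge1$ and a closed ball $B\subset\Theta^\circ$. Every policy with initial price $\hat p_1$ and at most $m$ price changes satisfies

$$
\langle R(T,\cdot)\rangle_B\ge\big(\langle c_m(\hat p_1,\cdot)\rangle_B-o(1)\big)\,T^{1/(m+1)}.
$$

For predetermined schedules, the same bound holds with $c_m$ multiplied by $M_m^{-1/(m+1)}$. The errors are uniform over policies and initial prices.

We have $\mu_1=1$, and $\mu_j<1$ for $j\ge2$ by Jensen's inequality. Also, $\langle c_m(\hat p_1,\cdot)\rangle_B>0$ unless $p^*$ is constant on $B$. Apart from that case, Algorithm I strictly improves on every predetermined schedule when $m\ge2$.

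### 3.2. A growing number of price changes

Now let $m=m(T)\to\infty$. By Lemma 1 in the Appendix, the function

$$
\psi(x)=\mathbb E\log(\sqrt x+Z)^2-\mathbb E\log Z^2,\qquad x\ge0,
$$

is increasing and concave, and

$$
\log q<\psi^{-1}(\log q)<q-1\quad\text{for }q>1. \tag{2}
$$

#### Algorithm II

The inputs are $\hat p_1$, any target, and $\epsilon\in(0,1)$. Within the algorithm, replace $m$ by $\min\{m,\lfloor\epsilon^{-1/4}\log T\rfloor-1\}$ and define $q$ from this value. Put $\alpha_0=\psi^{-1}(\log q)$, $s_{-1}=0$, and

$$
s_k=q^2\sqrt m\,(1+\epsilon)^k,\qquad n_k=s_k-s_{k-1}\qquad(k\ge0).
$$

**Step 1: Initialization.** Use $\hat p_1$ for $\lceil q\sqrt m\rceil$ periods, and let $\tilde\theta$ be the estimate. Set $\tilde v=\epsilon+\min\{\sigma^2(\tilde\theta),1/\epsilon\}$. Move to price $p^*(\tilde\theta)$ and target $y^*(\tilde\theta)$. This is the first change. Divide the remaining time into blocks $k=0,1,\dots$ of $\lceil n_k\rceil$ periods.

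**Step 2: Estimation.** After block $k$, let $\hat\theta_k$ be the estimate from that block, and set the target to $y^*(\hat\theta_k)$. Draw an independent standard normal $Z_k$ and compute

$$
\xi_k=p^*(\hat\theta_k)+\sqrt{\epsilon/n_k}\,Z_k,\qquad \bar\xi_k=\frac1{s_k}\sum_{l=0}^kn_l\xi_l .
$$

**Step 3: Price review.** After block $0$, set $a_1=\bar\xi_0$ and count this as the second change. After block $k\ge1$, let $i$ be the number of changes counted so far. If

$$
s_k\ge q^{i+1}\quad\text{and}\quad s_k(\bar\xi_k-a_k)^2\ge(1+\epsilon)\alpha_0\tilde v, \tag{3}
$$

set $a_{k+1}=\bar\xi_k$ and count a change. Otherwise set $a_{k+1}=a_k$. The price in block $k+1$ is the projection of $a_{k+1}$ onto $\mathcal P$.

The second condition in (3) spends a change only when the data show that the price is far from optimal. The first condition enforces the budget. Change $m+1$ would require $s_k\ge T$, and such a block ends after the horizon. The small added noise serves the comparison with a Gaussian model in the proof.

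**Theorem 3.** Let $m=m(T)\to\infty$. There is a choice $\epsilon=\epsilon_T$, independent of $\theta$ and $\hat p_1$, for which Algorithm II makes at most $m$ changes for all large $T$ and satisfies

$$
R(T,\theta)\le\kappa(\theta)\,(m+1)\,\psi^{-1}\!\Big(\frac{\log T}{m+1}\Big)+o(\rho).
$$

The error is uniform over $\hat p_1\in\mathcal P$ and over $\theta$ in any compact subset of $\Theta^\circ$.

**Theorem 4.** Let $m=m(T)\to\infty$, and fix a closed ball $B\subset\Theta^\circ$. Every policy with at most $m$ price changes satisfies

$$
\langle R(T,\cdot)\rangle_B\ge\langle\kappa\rangle_B\,(m+1)\,\psi^{-1}\!\Big(\frac{\log T}{m+1}\Big)-o(\rho).
$$

Every such policy with a predetermined schedule satisfies

$$
\langle R(T,\cdot)\rangle_B\ge\langle\kappa\rangle_B\,\rho-o(\rho).
$$

The errors are uniform over policies and initial prices.

The ratio of the two leading terms is $\psi^{-1}(\log q)/(q-1)$, which is less than one by (2). It tends to $1$ as $q\to1$ and to $1/(2e^\gamma)$ as $q\to\infty$. In particular, $o(\rho)$ is of smaller order than the leading term whenever its coefficient is positive.

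### 3.3. Minimax regret

**Corollary 1.** Let $K\subset\Theta^\circ$ be a nonempty compact set that is the closure of its interior. Let $\mathcal R_m(T)$ be the infimum of $\sup_{\theta\in K}R(T,\theta)$ over all policies with at most $m$ changes, with the initial price chosen freely. For fixed $m\ge1$,

$$
\lim_{T\to\infty}\frac{\mathcal R_m(T)}{T^{1/(m+1)}}=\inf_\nu\max_{\theta\in K}\int c_m(p,\theta)\,\nu(dp),
$$

where $\nu$ ranges over probability laws on $\mathcal P$. For $m=m(T)\to\infty$,

$$
\lim_{T\to\infty}\frac{\mathcal R_m(T)}{(m+1)\,\psi^{-1}\big(\frac{\log T}{m+1}\big)}=\max_{\theta\in K}\kappa(\theta).
$$

Taking $m=T-1$ gives the unconstrained value $(\max_K\kappa+o(1))\log T$. If $\max_K\kappa>0$, a growing budget attains this value exactly when $m/\log T\to\infty$.

## 4. A numerical comparison

The numbers below are evaluations of the limiting formulas, not simulations. Table 1 uses $\mu_j=2\big(\Gamma(\tfrac12+\tfrac1j)/\sqrt\pi\big)^j$.

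**Table 1.** Optimal leading term as a fraction of the lower bound for predetermined schedules.

| $m$ | 1 | 2 | 3 | 4 | 5 | limit |
|---|---|---|---|---|---|---|
| $M_m^{1/(m+1)}$ | 1 | 0.860 | 0.757 | 0.685 | 0.631 | 0.281 |

**Table 2.** Coefficient of $\kappa\log T$ when $m\sim\lambda\log T$.

| $\lambda$ | 1/2 | 1 | 2 |
|---|---|---|---|
| Optimal: $\lambda\psi^{-1}(1/\lambda)$ | 1.56 | 1.21 | 1.09 |
| Predetermined, at least: $\lambda(e^{1/\lambda}-1)$ | 3.19 | 1.72 | 1.30 |

For large $\lambda$, the two rows of Table 2 are $1+1/(6\lambda)+O(\lambda^{-2})$ and $1+1/(2\lambda)+O(\lambda^{-2})$. To come within a given small percentage of the unconstrained regret, a predetermined schedule thus needs at least about three times as many changes.

As an example, let $r(p,z)=e^{-zp}$ with $p,z>0$, and let $\mathcal Y=\{0,\dots,d^h\}$. Take an interior instance and a backlog cost large enough that $y=d^h$ is strictly best at every price. Then $G(p,d^h,\theta)=(p+h)e^{-zp}\,\mathbb ED-hd^h$. If $1/z-h\in(p^l,p^h)$, the instance is regular, with

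$$
p^*(\theta)=\frac1z-h,\qquad \kappa(\theta)=\frac{1-e^{hz-1}}{2z(1-hz)^2}.
$$

## 5. Conclusion

For smooth well-separated models and regular instances, we have found the optimal leading term of the regret for every fixed positive budget and every budget tending to infinity. Data-dependent change dates lower that term over the range from two changes to logarithmically many.

The results are asymptotic. The sequence $\epsilon_T$ comes from a diagonal argument, and we give no rate for the error terms. Exact constants for tied optimal decisions, for censored demand, and for the multiparameter response model of Chen and Chao (2019) are not addressed here.

## Appendix

### A.1. Preliminaries

Fix a compact set $K\subset\Theta^\circ$. Positive constants $c,C$ depend on the model, on $K$, and on $m$ when $m$ is fixed. Constants $C_\epsilon$ may also depend on $\epsilon$, and constants $C_0$ are absolute. In the upper bounds, limits are taken as $T\to\infty$ with $\epsilon$ fixed, uniformly in $\theta\in K$ and $\hat p_1$.

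Write $\Delta(p,y)=G^*(\theta)-G(p,y,\theta)$. By compactness and uniqueness of the maximizer, $\ell(p,\theta)=\Delta(p,y^*)$ when $|p-p^*|\le c$. With Taylor's theorem, we obtain for all $p\in\mathcal P$

$$
\ell(p,\theta)\ge c(p-p^*)^2,\qquad \ell(p,\theta),\ \Delta(p,y^*)=H(p-p^*)^2+O(|p-p^*|^3). \tag{4}
$$

**Lemma 1.** We have $\psi'(x)=\int_0^1e^{-x(1-s^2)/2}\,ds$, and

$$
\frac1{1+x}<\psi'(x)<\min\{1,2/x\}\quad\text{for }x>0.
$$

Moreover $\psi(x)=\log(2e^\gamma x)+o(1)$ as $x\to\infty$, and

$$
\sup_{x\in\mathbb R}\int\Big|\log\frac{(x+y)^2}{1+x^2}\Big|^2e^{-y^2/4}\,dy<\infty. \tag{5}
$$

*Proof.* The variable $(\sqrt x+Z)^2$ has the law of $\chi^2_{1+2N}$, where $N$ is Poisson with mean $x/2$. Since $\mathbb E\log\chi^2_{k+2}-\mathbb E\log\chi^2_k=2/k$, differentiating the Poisson mixture gives

$$
\psi'(x)=\mathbb E\frac1{1+2N}=\int_0^1\mathbb Es^{2N}\,ds .
$$

This is the stated integral. The lower bound is Jensen's inequality, and the upper bounds follow from $1-s^2\ge1-s\ge0$.

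The absolute value of the logarithm in (5) is at most $\log(2+2y^2)+\log(1+(x+y)^{-2})$. The last function is square integrable in $y$, with a norm independent of $x$. This proves (5). Uniform integrability then gives $\mathbb E\log(\sqrt x+Z)^2=\log x+o(1)$, and $\mathbb E\log Z^2=-\log(2e^\gamma)$. ∎

Let $W_1$ denote the Wasserstein distance of order one.

**Lemma 2.** Let $\hat\theta$ be the estimate from $n$ periods at price $p$, and put $(\hat p,\hat y)=(p^*(\hat\theta),y^*(\hat\theta))$. The following hold uniformly in $p\in\mathcal P$ and $\theta\in K$.

(a) $\mathbb E|\hat\theta-\theta|^4+\mathbb E|\hat p-p^*|^4\le Cn^{-2}$. Outside an event of probability at most $Cn^{-2}$, we have $\hat y=y^*$ and $\Delta(\hat p,\hat y)=\ell(\hat p,\theta)$.

(b) $W_1\big(\sqrt n(\hat p-p^*),\,N(0,\sigma^2(p,\theta))\big)\le Cn^{-1/2}$.

(c) For each $0<s\le1$, $\mathbb E(n\ell(\hat p,\theta))^s\to\kappa(p,\theta)^s\,\mathbb E|Z|^{2s}$ as $n\to\infty$.

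*Proof.* Let $\bar f$ and $f$ be the empirical and true laws of the finite-valued pair $(D,S)$. Then $\mathbb E|\bar f-f|^4\le Cn^{-2}$.

On $\{|\bar f-f|\le c\}$, Assumption 1 and the implicit function theorem show that $\hat\theta$ and $\hat p$ are functions of $\bar f$ with two bounded derivatives. They equal $\theta$ and $p^*$ at $\bar f=f$, and $\hat y=y^*$ on this set. They are also bounded everywhere. This proves (a) and gives

$$
\hat p-p^*=\frac1n\sum_{t=1}^n\chi_t+O(|\bar f-f|^2),\qquad \chi_t=\partial_zp^*\,\frac{S_t-rD_t}{r_z\,\mathbb ED}+\nabla_wp^*\cdot(\mathbf 1_{D_t}-w),
$$

where $\mathbf 1_D$ is the indicator vector of $D$. The two terms of $\chi_t$ are bounded, centered and uncorrelated, and $\operatorname{Var}\chi_t=\sigma^2(p,\theta)$.

For i.i.d. centered variables of variance $\sigma^2>0$, Goldstein (2010) gives

$$
W_1\Big(n^{-1/2}\sum\chi_t,\,N(0,\sigma^2)\Big)\le\frac{\mathbb E|\chi_1|^3}{\sigma^2\sqrt n}.
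$$

Here $\mathbb E|\chi_1|^3\le C\sigma^2$, and the case $\sigma=0$ is trivial. This proves (b). Part (c) follows from (b), (4) and the fourth-moment bound in (a). ∎

**Lemma 3.** If a policy uses targets $\hat y_t$, then

$$
R(T,\theta)\le\mathbb E\sum_t\Delta(p_t,\hat y_t)+C\,\mathbb E\#\{t\ge2:\hat y_t\ne\hat y_{t-1}\}.
$$

*Proof.* The excess $y_t-\hat y_t$ starts at zero and is bounded. While the target is unchanged, the excess cannot increase. If it is positive, it falls by at least one whenever a sale occurs, which has conditional probability at least $c$. Each change of target therefore causes at most $C$ periods of positive excess in expectation, and $\Delta$ is bounded. ∎

**Choice of $\epsilon_T$.** We prove Theorems 1 and 3 for each small fixed $\epsilon$, with additional errors $C\epsilon^{1/m}\rho$ and $C\epsilon^{1/4}\rho$ respectively. This suffices by the following diagonal argument.

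Take increasing compact sets $K_l\subset\Theta^\circ$ whose interiors cover $\Theta^\circ$. Choose $\epsilon_l$ so that the additional error on $K_l$ is at most $\rho/l$. Choose $T_l\uparrow\infty$ so that, for $T\ge T_l$, the algorithm with parameter $\epsilon_l$ is feasible and has total error at most $2\rho/l$ on $K_l$. Set $\epsilon_T=\epsilon_l$ for $T_l\le T<T_{l+1}$.

### A.2. Proof of Theorem 1

The first $m$ stages last at most $C_\epsilon q^m=o(T)$ periods. With $j=m+1-i$, put

$$
\ell_i=q^{i-1}\ell(\hat p_i,\theta)\quad(i\le m+1),\qquad B_i=M_j\,\kappa(\hat p_i,\theta)\,\kappa(\theta)^{j-1}\quad(i\le m),
$$

and set $u_{m+1}=B_{m+1}=1$.

The length of Step 2 is chosen before its data are collected, so Lemma 2 applies conditionally. For $i\ge2$, the price $\hat p_i$ is based on at least $(\epsilon q)^{i-1}$ periods. Hence, for every $i$,

$$
(\mathbb E\ell_i^2)^{1/2}\le C\epsilon^{-(i-1)}. \tag{6}
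$$

**Negligible losses.** The following losses are all $o(q)$.

- Each Step 1 has expected price loss at most $C_\epsilon q^{1/2}$. The same bound covers the arbitrary target in Step 1 of stage 1.
- In Step 2 of stage 1, we have $\mathbb E\Delta(\hat p_1,\hat y_1)-\ell_1\le C\,\mathbb E|\tilde\theta_1-\theta|=o(1)$, over at most $C_\epsilon q$ periods.
- In stage $i\ge2$, the exceptional event of Lemma 2(a) costs at most $C_\epsilon q^iq^{-2(i-1)}\le C_\epsilon$.
- Carry-over inventory costs at most $C$, by Lemma 3.

Consequently

$$
R(T,\theta)/q\le\sum_{i=1}^{m+1}\mathbb E[\ell_iu_i]+o(1). \tag{7}
$$

**Accuracy of Step 1.** By continuity, $\tilde B_i-B_i\to0$ and $\tilde\ell_1-\ell_1\to0$ in probability. For $2\le i\le m$,

$$
q^{(i-1)/2}(\hat p_i-p^*)=O_P(1),\qquad q^{(i-1)/2}\big(p^*(\tilde\theta_i)-p^*\big)=O_P(q^{-1/4}).
$$

Apply (4) at $\theta$ and at $\tilde\theta_i$, on a slightly larger compact set. This shows that $\tilde\ell_i-\ell_i\to0$ in probability.

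Let $F_i(u)=\ell_iu+j(B_i/u)^{1/j}$. It follows that $F_i(u_i)$ exceeds the minimum of $F_i$ on $[\epsilon^i,1/\epsilon]$ by $o_P(1)$. By (6), the excess is also $o(1)$ in expectation.

**The recursion.** The arithmetic–geometric mean inequality gives

$$
\inf_{u>0}\big\{xu+j(B/u)^{1/j}\big\}=(j+1)(xB)^{1/(j+1)}\qquad(x,B\ge0). \tag{8}
$$

Projecting any $u>0$ onto $[\epsilon^i,1/\epsilon]$ increases $F_i$ by at most $\epsilon^i\ell_i+j(\epsilon B_i)^{1/j}$. By (6), this has mean at most $C\epsilon^{1/m}$.

Put $A_i=j\,\mathbb E(B_i/u_i)^{1/j}$ for $i\le m$, and $A_{m+1}=0$. Then for $1\le i\le m+1$,

$$
\mathbb E[\ell_iu_i]+A_i\le(j+1)\,\mathbb E(\ell_iB_i)^{1/(j+1)}+C\epsilon^{1/m}+o(1). \tag{9}
$$

For $i\ge2$, the bounded variable $B_i$ tends to $M_j\kappa(\theta)^j$ in probability. Condition on the history before Step 2 of stage $i-1$, and apply Lemma 2(c) with $s=1/(j+1)$. The first term on the right of (9) becomes

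$$
(j+1)\,\mathbb E\Big(\frac{M_j\kappa(\theta)^j\,\mu_{j+1}\,\kappa(\hat p_{i-1},\theta)}{u_{i-1}}\Big)^{1/(j+1)}+o(1)=A_{i-1}+o(1).
$$

Summing (9) over $i$ cancels all the $A_i$. By (7),

$$
R(T,\theta)/q\le(m+1)(\ell_1B_1)^{1/(m+1)}+C\epsilon^{1/m}+o(1).
$$

The first term is $c_m(\hat p_1,\theta)$. ∎

### A.3. Tools for the lower bounds

**Localization.** Suppose that one of the bounds in Theorems 2 and 4 fails. Write it as $\langle R\rangle_B\ge\langle R^*\rangle_B-o(\rho)$, where $R^*=O(\rho)$. Along a sequence of horizons, there are then policies with $\langle R\rangle_B\le\langle R^*\rangle_B-\delta\rho$ for some $\delta>0$. By conditioning, we may take their initial prices to be deterministic.

Pass to a subsequence on which $\hat p_1\to\bar p$, $q\to q_\infty\in[1,\infty]$, and $R^*/\rho$ converges uniformly on $B$ to a continuous function $f$. We will show that, for almost every interior point $\theta_0$ of $B$, the balls $B_0$ centered at $\theta_0$ satisfy

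$$
\liminf_{\operatorname{rad}B_0\to0}\ \liminf_{T\to\infty}\ \langle R\rangle_{B_0}/\rho\ge f(\theta_0). \tag{10}
$$

By Vitali's covering theorem, finitely many disjoint balls then cover all but an arbitrarily small part of $B$, with $f$ nearly constant and (10) nearly valid on each. Since $R\ge0$, this contradicts the choice of the policies.

If $\nabla p^*(\theta_0)=0$, then $f(\theta_0)=0$ and (10) is trivial. The set where $\nabla p^*\ne0$ and $p^*=\bar p$ is null. We may therefore assume

$$
\nabla p^*(\theta_0)\ne0,\qquad \ell_0:=\ell(\bar p,\theta_0)>0 .
$$

Write $\sigma_0^2=\sigma^2(\theta_0)$ and $\kappa_0=\kappa(\theta_0)$. Constants $c,C$ may now depend on $\theta_0$. We fix a small $\eta>0$, then a sufficiently small ball $B_0$, and then let $T\to\infty$. At the end we let $\eta\to0$.

Draw $\theta$ uniformly from $B_0$, and put $\mathcal L=\sum_{t\le T}\ell(p_t,\theta)$. Then

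$$
\mathbb E\mathcal L\le\langle R\rangle_{B_0}=O(\rho). \tag{11}
$$

For large $T$, we also have $\ell(\hat p_1,\theta)\ge(1-\eta)\ell_0$ on $B_0$.

Let $\tau_i$ be the last period before change $i$, with $\tau_i=T$ if that change does not occur. For a predetermined schedule, use the scheduled dates instead. Set $\tau_0=0$, $\tau_{m+1}=T$ and $p_{T+1}=p_T$.

**The posterior along a line.** For a reference price $p_0$, put

$$
\beta=\frac{I(p_0,\theta_0)^{-1}\nabla p^*(\theta_0)}{\sigma^2(p_0,\theta_0)},\qquad J_t=\sum_{s\le t}\beta^\top I(p_s,\theta_0)\beta .
$$

Then $\nabla p^*(\theta_0)\cdot\beta=1$, $\beta^\top I(p_0,\theta_0)\beta=1/\sigma^2(p_0,\theta_0)$, and $ct\le J_t\le Ct$.

Write $\theta=\theta^\perp+U\beta$ with $\theta^\perp$ orthogonal to $\beta$. Given $\theta^\perp$, the scalar $U$ is uniform on an interval $\mathcal U$. Let $\mathcal F_t$ be generated by $\theta^\perp$, the policy's random seed and the first $t$ observations. The price $p_{t+1}$ is $\mathcal F_t$-measurable, so each $\tau_i$ is a stopping time. Let $\varphi$ be the standard normal density.

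**Lemma 4.** Let $0<\eta\le1/20$. If $B_0$ is small enough, the following hold for every policy.

(a) There are $\mathcal F_t$-measurable variables $U_t\in\mathcal U$ with

$$
\ell(p_{t+1},\theta)\ge(1-\eta)H(\theta_0)(U-U_t)^2.
$$

(b) There are events $\Gamma_t\in\mathcal F_{t-1}$ and $\mathcal F_t$-measurable variables $\hat u_t$ such that, on $\Gamma_t$, the conditional density $g$ of $\sqrt{J_t}(U-\hat u_t)$ given $\mathcal F_t$ satisfies

$$
|g(x)-\varphi(x)|\le C_0\eta\,e^{-x^2/4}. \tag{12}
$$

Moreover, $\mathbb P\big(\bigcap_{n\le t\le T}\Gamma_t\big)\to1$ as $n\to\infty$, uniformly in $T$ and the policy.

*Proof.* (a) On a small ball, the map $u\mapsto p^*(\theta^\perp+u\beta)$ has derivative at least $1-\eta/4$. Let $U_t$ be the point of $\mathcal U$ where its value is closest to $p_{t+1}$. Then

$$
|p_{t+1}-p^*(\theta)|\ge(1-\eta/4)|U-U_t|.
$$

By (4), there is $r_0>0$ such that, for all $p$ and all $\theta$ near $\theta_0$,

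$$
\ell(p,\theta)\ge(1-\eta/2)H(\theta_0)\min\{(p-p^*(\theta))^2,r_0^2\}.
$$

Take $B_0$ so small that $|\mathcal U|\le r_0$. This proves (a).

(b) Let $L_t(u)$ be the sum of the first $t$ one-period log-likelihoods at $\theta^\perp+u\beta$. Given the past, the policy's decisions do not depend on $u$. The posterior density of $U$ is therefore proportional to $e^{L_t(u)}$ on $\mathcal U$. Each summand of $L_t$ has three bounded derivatives.

For a large constant $n_0$, let $\Gamma_t$ be the event that $t\ge n_0$ and the following two conditions hold:

- $|L_{t-1}''(u)+J_{t-1}|\le\eta J_{t-1}$ for all $u\in\mathcal U$;
- $|L_{t-1}'(u')|\le t^{2/3}$ for some $u'\in\mathcal U$ at distance at least $t^{-1/4}$ from the endpoints.

Given $\theta$, both $L_t'(U)$ and $L_t''(U)+\sum_{s\le t}\beta^\top I(p_s,\theta)\beta$ are martingales with bounded increments. By Azuma's inequality and a union bound, both are at most $t^{2/3}$ in absolute value for all $t\ge n-1$, with probability tending to one as $n\to\infty$. With probability tending to one, $U$ is also at distance at least $n^{-1/4}$ from the endpoints.

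On these events the second condition holds with $u'=U$. The first holds for small $B_0$ and large $n$, because its left side is at most $t^{2/3}+Ct\operatorname{rad}B_0$. This proves the probability statement.

On $\Gamma_t$, with $n_0$ large, one more observation leaves $|L_t''+J_t|\le2\eta J_t$ on $\mathcal U$. Hence $L_t'$ has a zero $\hat u_t$ within $Ct^{-1/3}$ of $u'$. The density $g$ is supported on an interval containing $[-ct^{1/4},ct^{1/4}]$. There it is proportional to a function lying between $e^{-(1+2\eta)x^2/2}$ and $e^{-(1-2\eta)x^2/2}$. Extended by zero, this function differs from $e^{-x^2/2}$ by at most $C_0\eta e^{-x^2/4}$ when $n_0$ is large. Normalizing gives (12). ∎

Part (b) also applies at stopping times, by conditioning on their values.

Let $\xi$ have a density satisfying (12). By (12) and (5), for every real $x$,

$$
\begin{aligned}
\big|\mathbb E(x+\xi)^2-(1+x^2)\big|&\le C_0\eta(1+x^2),\\
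\big|\mathbb E\log(x+\xi)^2-\psi(x^2)-\mathbb E\log Z^2\big|&\le C_0\eta .
\end{aligned} \tag{13}
$$

For the second line, subtract the constant $\log(1+x^2)$ before integrating against $g-\varphi$.

For $V=\min\{(x+\xi)^2,\eta^{-1/2}\}$ and $0<s\le1$, we also have

$$
\mathbb EV^s\ge\mathbb E|Z|^{2s}-C_0\sqrt\eta,\qquad \mathbb E\log V\ge\mathbb E\log Z^2-C_0\sqrt\eta . \tag{14}
$$

Indeed, replacing $\xi$ by $Z$ changes either expectation by at most $C_0\sqrt\eta$. The variable $|x+Z|$ stochastically dominates $|Z|$. Removing the truncation from $Z^2$ costs at most $\mathbb E(Z^2-\eta^{-1/2})^+\le3\sqrt\eta$.

**Good times.** Take $p_0=p^*(\theta_0)$. Call $t$ *good* if $\Gamma_t$ holds and $|\sigma_0^2J_t/t-1|\le\eta$. This event belongs to $\mathcal F_{t-1}$. By (4) and the Cauchy–Schwarz inequality,

$$
|\sigma_0^2J_t/t-1|\le\frac Ct\sum_{s\le t}|p_s-p^*(\theta_0)|\le C\operatorname{rad}B_0+C\sqrt{\mathcal L/t}.
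$$

Thus (11) and Lemma 4 give

$$
\mathbb P(\text{every }t\in[n,T]\text{ is good})\to1\quad\text{whenever }n/\rho\to\infty. \tag{15}
$$

### A.4. Proof of Theorem 2

**The change dates have orders $q,\dots,q^m$.** For $1\le i\le m$, put $W_i=\tau_i\,\ell(p_{\tau_i+1},\theta)$. Before time $n$, the posterior density of $U$ is at most $e^{Cn}/|\mathcal U|$. At later times, (12) applies on $\Gamma_{\tau_i}$. Since $\tau_i\ge1$, Lemma 4(a) gives

$$
\mathbb P(W_i<y)\le\mathbb E\min\Big\{1,\frac{Ce^{Cn}\sqrt y}{|\mathcal U|}\Big\}+C\sqrt y+\mathbb P\Big(\bigcup_{n\le t\le T}\Gamma_t^c\Big).
$$

Choosing first $n$ and then $y$ shows that $1/W_i=O_P(1)$.

We have $\tau_1\le C\mathcal L$ and $\tau_{i+1}/\tau_i\le1+\mathcal L/W_i$. By (11), the $m+1$ ratios $\tau_1/q$ and $\tau_{i+1}/(q\tau_i)$ are all $O_P(1)$. Their product is one, so their reciprocals are $O_P(1)$ as well. Hence each $u_i:=\tau_i/q^i$ is tight in $(0,\infty)$. Note that $u_{m+1}=1$.

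**Passing to a limit.** Apply Lemma 4 at $\tau_1$ with $p_0=\bar p$, and at $\tau_2,\dots,\tau_m$ with $p_0=p^*(\theta_0)$. With the corresponding $U$ and $J$, define

$$
V_i=\min\{J_{\tau_i}(U-U_{\tau_i})^2,\eta^{-1/2}\}.
$$

Put $\kappa_1=\kappa(\bar p,\theta_0)$, and $\kappa_i=\kappa_0$ for $i\ge2$.

For $i=1$, we have $J_{\tau_1}/\tau_1\to1/\sigma^2(\bar p,\theta_0)$. For $i\ge2$, the time $\tau_i$ is good with probability tending to one, by tightness and (15) with $n=q^{3/2}$. So, with probability tending to one,

$$
\frac{\mathcal L}q\ge(1-\eta)^2\Big[\ell_0u_1+\sum_{i=1}^m\kappa_iV_i\Big(\frac{u_{i+1}}{u_i}-\frac1q\Big)\Big].
$$

Take a subsequence that attains $\liminf\mathbb E\mathcal L/q$ and along which $(u_i,V_i)_{i\le m}$ converges in law. Keep the same letters for the limit. Fatou's lemma gives

$$
\liminf\frac{\mathbb E\mathcal L}q\ge(1-\eta)^2\,\mathbb E\Big[\ell_0u_1+\sum_{i=1}^m\kappa_iV_i\frac{u_{i+1}}{u_i}\Big]. \tag{16}
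$$

Put $\mu_j'=(\mathbb E|Z|^{2/j}-C_0\sqrt\eta)^j$, with $\eta$ small enough that each bracket is positive. Before the limit, $u_i$ is $\mathcal F_{\tau_i}$-measurable and $\mathbb P(\Gamma_{\tau_i})\to1$. Thus (14) gives, for every bounded continuous $F\ge0$,

$$
\mathbb E\big[F(u_i)V_i^{1/j}\big]\ge(\mu_j')^{1/j}\,\mathbb EF(u_i)-o(1).
$$

Since $V_i$ is bounded, the limit satisfies

$$
\mathbb E\big[V_i^{1/j}\mid u_i\big]\ge(\mu_j')^{1/j}. \tag{17}
$$

**Backward induction.** Let $b_j=\prod_{l=1}^j\mu_l'\kappa_{m+1-l}$. We claim that, for $1\le j\le m$,

$$
\mathbb E\sum_{i=m+1-j}^m\kappa_iV_i\frac{u_{i+1}}{u_i}\ge j\,\mathbb E\Big(\frac{b_j}{u_{m+1-j}}\Big)^{1/j}.
$$

For $j=1$ this follows from (17). To pass from $j$ to $j+1$, put $i=m-j$. Apply (8) pointwise and then (17):

$$
\begin{aligned}
\mathbb E\Big[\frac{\kappa_iV_i}{u_i}u_{i+1}+j\Big(\frac{b_j}{u_{i+1}}\Big)^{1/j}\Big]
&\ge(j+1)\,\mathbb E\Big(\frac{b_j\kappa_iV_i}{u_i}\Big)^{1/(j+1)}\\
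&\ge(j+1)\,\mathbb E\Big(\frac{b_{j+1}}{u_i}\Big)^{1/(j+1)}.
\end{aligned}
$$

This proves the claim. One more use of (8) bounds the expectation in (16) below by $(m+1)(\ell_0b_m)^{1/(m+1)}$. As $\eta\to0$, this tends to $c_m(\bar p,\theta_0)$, which proves (10).

For a predetermined schedule, the $u_i$ are constants and $\mathbb EV_i\ge\mu_1'$. Take expectations in (16) before applying the arithmetic–geometric mean inequality. As $\eta\to0$, the resulting bound tends to $(m+1)(\ell_0\kappa_1\kappa_0^{m-1})^{1/(m+1)}$. This proves the second assertion. ∎

### A.5. Proof of Theorem 3

Until the last step, $m$, $q$ and $\rho$ refer to the possibly reduced budget used by Algorithm II. Thus $m\to\infty$ and

$$
\epsilon^{1/4}\le\log q\le\alpha_0\le q.
$$

Take $\epsilon$ so small that $\max_K\sigma^2<1/\epsilon$, and put $v=\sigma^2(\theta)+\epsilon$. Then $\tilde v/v\to1$ in probability.

Let $k_T=\min\{k:s_k\ge T\}$, so that $k_T\le C_\epsilon\log T\le C_\epsilon mq$. We run the algorithm to the end of block $k_T$, which can only increase its regret. At most $m$ changes precede that block. Define

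$$
Q=\sum_{k=1}^{k_T}n_k(a_k-p^*)^2 .
$$

**Step 1: A second-moment bound.** Let $e_k=\bar\xi_k-p^*$, and let $\bar e(s)$ be the maximum of $|e_k|$ over $k\le k_T$ with $s_k\ge s$. Lemma 2(a), applied conditionally to each block, gives $\|\xi_k-p^*\|_4\le Cn_k^{-1/2}$. Minkowski's inequality and geometric summation yield

$$
\|e_k\|_4\le C_\epsilon s_k^{-1/2},\qquad \|\bar e(s)\|_4\le C_\epsilon s^{-1/2}.
$$

Suppose that $i$ changes precede block $k\ge1$. Change $i$ was made after a block $l$ with $s_l\ge q^i$, so $|a_k-p^*|\le\bar e(q^i)$. If $s_{k-1}\ge q^{i+1}$, then either $a_k=\bar\xi_{k-1}$ or the second condition in (3) failed after block $k-1$. Hence at least one of the following holds:

$$
s_{k-1}<q^{i+1}\ \text{ and }\ |a_k-p^*|\le\bar e(q^i);\qquad\quad |a_k-p^*|\le|e_{k-1}|+C_\epsilon\sqrt{q/s_{k-1}} . \tag{18}
$$

In the first case $\bar e(q^i)\le\bar e(s_{k-1}/q)$. Therefore

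$$
\|a_k-p^*\|_4\le C_\epsilon\sqrt{q/s_{k-1}}. \tag{19}
$$

Group the blocks in $Q$ by the number $i$ of preceding changes. A group with last block $k$ contributes at most $2s_{k-1}(a_k-p^*)^2$. Applying (18) to these last blocks gives

$$
Q\le2\sum_{i=2}^mq^{i+1}\bar e(q^i)^2+4\sum_{k<k_T}s_ke_k^2+C_\epsilon mq .
$$

It follows that

$$
\|Q\|_2\le C_\epsilon mq. \tag{20}
$$

**Step 2: Reduction to $Q$.** Initialization costs $O(q\sqrt m)$. By Lemma 2(a), block $0$ costs $O(s_0/(q\sqrt m))=O(q)$.

The target in block $k\ge1$ differs from $y^*$ with probability at most $Cn_{k-1}^{-2}$. The resulting loss, and the expected number of target changes, are both at most $C_\epsilon$.

Projection onto $\mathcal P$ does not increase the distance to $p^*$, and $|a_k-p^*|\le\bar e(s_0)$. By (4), Lemma 3, (20) and the Cauchy–Schwarz inequality,

$$
R(T,\theta)\le(1+o(1))\,\mathbb E\big[(H+C\bar e(s_0))Q\big]+o(mq)=H\,\mathbb EQ+o(mq). \tag{21}
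$$

**Step 3: Comparison with a Gaussian model.** Let $\mathbb P'$ be a law under which $\tilde v$ has its actual distribution, while the $\xi_k$, $k\ge0$, are independent $N(p^*,v/n_k)$ variables independent of $\tilde v$.

Let $p_{(k)}$ be the price in block $k$. The function $p\mapsto\sigma(p,\theta)=|I(p,\theta)^{-1/2}\nabla p^*|$ is Lipschitz. By Lemma 2(b), the conditional law of $\sqrt{n_k}(p^*(\hat\theta_k)-p^*)$ given the past is therefore within $W_1$-distance

$$
C\big(n_k^{-1/2}+|p_{(k)}-p^*|\big)
$$

of $N(0,\sigma^2(\theta))$. This bound also absorbs the rounding of $n_k$.

The total variation distance between $N(x,\epsilon)$ and $N(x',\epsilon)$ is at most $|x-x'|/\sqrt\epsilon$. After the noise is added, the $W_1$ bound thus becomes a total variation bound, multiplied by $\epsilon^{-1/2}$.

Couple the blocks successively. The two laws of $(\tilde v,\xi_0,\dots,\xi_{k_T})$ then differ in total variation by at most

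$$
C_\epsilon\sum_{k=0}^{k_T}\big(n_k^{-1/2}+\mathbb E|p_{(k)}-p^*|\big)\le C_\epsilon(q\sqrt m)^{-1/2}\to0. \tag{22}
$$

Here we used (19) for $k\ge1$ and Lemma 2(a) for $k=0$. Note that $Q$ is a function of this vector.

**Step 4: One Gaussian cycle.** Work under $\mathbb P'$, condition on $\tilde v$, and put $\alpha=(1+\epsilon)\alpha_0\tilde v/v$. Consider the *free rule*, which omits the first condition in (3).

Since $\operatorname{Cov}(\bar\xi_k,\bar\xi_l)=v/s_{\max(k,l)}$, the variables

$$
N_k=\sqrt{s_k/(v\epsilon)}\,(\bar\xi_k-\bar\xi_{k-1}),\qquad k\ge1,
$$

are independent standard normals. Since $\bar\xi_k\to p^*$, we have

$$
\begin{aligned}
X_k&:=\sqrt{s_k/v}\,(\bar\xi_k-\bar\xi_0)=\sqrt{1+\epsilon}\,X_{k-1}+\sqrt\epsilon\,N_k,\\
Y_k&:=\sqrt{s_k/v}\,(p^*-\bar\xi_k)=\sqrt\epsilon\sum_{l\ge1}(1+\epsilon)^{-l/2}N_{k+l}.
\end{aligned}
$$

The first cycle ends at $\nu=\min\{k\ge1:X_k^2\ge\alpha\}$. This is a stopping time for $(N_k)$. It is finite, because each step leaves $(-\sqrt\alpha,\sqrt\alpha)$ with conditional probability at least $\mathbb P(\epsilon Z^2\ge\alpha)$. Hence $Y_\nu$ is standard normal and independent of $X_\nu$.

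Now $s_\nu(p^*-\bar\xi_0)^2=v(X_\nu+Y_\nu)^2$ and $s_0(p^*-\bar\xi_0)^2=vY_0^2$. The cost of the cycle and its logarithmic length $\Lambda=\log(s_\nu/s_0)$ are therefore

$$
(s_\nu-s_0)(p^*-\bar\xi_0)^2=v\big[(X_\nu+Y_\nu)^2-Y_0^2\big],\qquad \Lambda=\log(X_\nu+Y_\nu)^2-\log Y_0^2 .
$$

To bound $X_\nu$, put $\bar x=\sqrt{(1+\epsilon)\alpha}$. On $\{\nu\ge k\}$, the variable $X_k$ is conditionally normal with variance $\epsilon$ and mean in $[-\bar x,\bar x]$. Log-concavity of the normal tail gives $\mathbb P(Z>x+y)\le\mathbb P(Z>x)\,\mathbb P(|Z|>y)$ for $x,y\ge0$. Apply this to both tails of $X_k$ and sum over $k$, noting that $|X_k|>\bar x$ ends the cycle. We obtain

$$
\mathbb P'(|X_\nu|>\bar x+y)\le\mathbb P(\sqrt\epsilon|Z|>y),\qquad y\ge0 .
$$

Consequently

$$
\mathbb E'[\text{cycle cost}]=v\,\mathbb E'X_\nu^2\le v(\bar x+\sqrt\epsilon)^2,\qquad \mathbb E'\Lambda=\mathbb E'\psi(X_\nu^2)\ge\psi(\alpha). \tag{23}
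$$

The variance of $\Lambda$ is at most $C_0$. To see this, write

$$
\Lambda-\log(1+\alpha)=\log\frac{(X_\nu+Y_\nu)^2}{1+X_\nu^2}+\log\frac{1+X_\nu^2}{1+\alpha}-\log Y_0^2 .
$$

The first and last terms have bounded second moments by (5). The middle term does too, by (23) and the inequality $(\log x)^2\le x$ for $x\ge1$.

By the strong Markov property of $(N_k)$, all cycles have the same expected cost, and their logarithmic lengths $\Lambda_1,\Lambda_2,\dots$ are i.i.d.

**Step 5: The budget condition rarely matters.** The event

$$
\mathcal A_1=\{(1+\epsilon/2)\alpha_0\le\alpha\le(1+2\epsilon)\alpha_0\}
$$

depends only on $\tilde v$ and has probability tending to one. On it, (23) and Lemma 1 give

$$
\mathbb E'[\Lambda\mid\tilde v]-\log q\ge\frac{\epsilon\alpha_0/2}{1+2\alpha_0}\ge\delta_\epsilon>0,
$$

where $\delta_\epsilon$ depends only on $\epsilon$.

The $l$th cycle ends with change number $l+2$. The first condition in (3) permits all these changes on the event

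$$
\mathcal A_2=\Big\{\tfrac12\log m+\sum_{i\le l}(\Lambda_i-\log q)\ge0\ \text{ for all }l\ge1\Big\}.
$$

The Hájek–Rényi (1955) inequality states that, for independent centered $\chi_l$ and positive nondecreasing $b_l$,

$$
\mathbb P\big(|\chi_1+\dots+\chi_l|\ge b_l\text{ for some }l\big)\le\sum_l\operatorname{Var}(\chi_l)/b_l^2 .
$$

It gives

$$
\mathbb P'(\mathcal A_1\cap\mathcal A_2^c)\le C_0\sum_{l\ge1}\big(\tfrac12\log m+\delta_\epsilon l\big)^{-2}\to0 .
$$

On $\mathcal A_2$ the algorithm agrees with the free rule, and the first $m-1$ cycles cover blocks $1,\dots,k_T$. By (22) and (23), for every fixed $L>0$,

$$
\mathbb E\min\{Q,Lmq\}\le mv\Big(\sqrt{(1+\epsilon)(1+2\epsilon)\alpha_0}+\sqrt\epsilon\Big)^2+o(mq).
$$

By (20), $\mathbb E(Q-Lmq)^+\le C_\epsilon mq/L$. Let $T\to\infty$ and then $L\to\infty$. With (21), this gives

$$
R(T,\theta)\le\kappa(\theta)\,m\,\alpha_0+C\sqrt\epsilon\,mq+o(mq).
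$$

Since $\log q\ge\epsilon^{1/4}$, we have $mq\le2\epsilon^{-1/4}\rho$. The error is therefore at most $(C\epsilon^{1/4}+o(1))\rho$. This is the required bound when the budget was not reduced.

**Step 6: Reduced budgets.** Along horizons where the budget was reduced, $\log q\to\epsilon^{1/4}$. By (2), the bound of Step 5 is then at most $(\kappa(\theta)+C\epsilon^{1/4}+o(1))\log T$. For the original budget, both $(m+1)\psi^{-1}(\log q)$ and $\rho$ are at least $\log T$. The required bound therefore holds in this case too. ∎

### A.6. Proof of Theorem 4

We prove (10) in the setting of Section A.3, with $p_0=p^*(\theta_0)$. Put $n=\lceil m^2q\rceil$ if $q_\infty=\infty$, and $n=\lceil\log^2T\rceil$ otherwise. In both cases $n<T$ for large $T$, and

$$
n/\rho\to\infty,\qquad m\big((T/n)^{1/m}-1\big)\sim\rho . \tag{24}
$$

By (15), all times in $[n,T]$ are good with probability tending to one. Since $\tau_1\le C\mathcal L$, (11) also gives $\mathbb P(\tau_1\le n)\to1$.

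**Predetermined schedules, and the case $q_\infty=1$.** Lemma 4(a) and (13) give, uniformly over deterministic $t\in[n,T]$,

$$
\mathbb E\,\ell(p_{t+1},\theta)\ge(1-C_0\eta-o(1))\,\kappa_0/t. \tag{25}
$$

For a predetermined schedule, $\tau_1\le n$ for large $T$. Replace each $\tau_i$ by $\max\{\tau_i,n\}$. Then

$$
\mathbb E\mathcal L\ge(1-C_0\eta-o(1))\,\kappa_0\sum_{i=1}^m\Big(\frac{\tau_{i+1}}{\tau_i}-1\Big).
$$

By the arithmetic–geometric mean inequality and (24), the sum is at least $(1-o(1))\rho$. This proves the assertion for predetermined schedules.

For an arbitrary policy with $q_\infty=1$, summing (25) over $t$ gives $\mathbb E\mathcal L\ge(1-C_0\eta-o(1))\kappa_0\log T$. This proves (10), because here $(m+1)\psi^{-1}(\log q)\sim\rho\sim\log T$.

**The case $q_\infty=\infty$.** Again replace $\tau_i$ by $\max\{\tau_i,n\}$. For $1\le i\le m$, put

$$
V_i=\min\{J_{\tau_i}(U-U_{\tau_i})^2,\eta^{-1/2}\}
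$$

if $\tau_i$ is good, and $V_i=1$ otherwise. Let $\bar V=(V_1\cdots V_m)^{1/m}$. Since $\mathbb E\log Z^2<0$, (14) gives $\mathbb E\log V_i\ge\mathbb E\log Z^2-C_0\sqrt\eta$. By Jensen's inequality,

$$
\mathbb E\bar V\ge e^{-C_0\sqrt\eta}/(2e^\gamma).
$$

With probability tending to one, $\tau_1=n$ and all the $\tau_i$ are good. On that event,

$$
\mathcal L\ge(1-\eta)^2\kappa_0\sum_{i=1}^mV_i\Big(\frac{\tau_{i+1}}{\tau_i}-1\Big)\ge(1-\eta)^2\kappa_0\,m\big[(T/n)^{1/m}\bar V-\eta^{-1/2}\big].
$$

The variable $\bar V$ is bounded, and $m=o(\rho)$. By (24),

$$
\liminf\mathbb E\mathcal L/\rho\ge(1-\eta)^2e^{-C_0\sqrt\eta}\,\kappa_0/(2e^\gamma).
$$

This proves (10), since $\psi^{-1}(\log q)\sim q/(2e^\gamma)$.

**The case $1<q_\infty<\infty$.** Let $\zeta$ be the largest $t\le T$ such that $n,\dots,t$ are all good, with $\zeta=n$ if $n$ is not good. Whether $t+1$ is good is known at time $t$, so $\zeta$ is a stopping time. Moreover, $\mathbb P(\zeta=T)\to1$.

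Project $\tau_0,\dots,\tau_{m+1}$ onto $[n,\zeta]$. This divides $(n,\zeta]$ into $m+1$ possibly empty intervals. Each has a constant price, and its endpoints are stopping times.

Consider one such interval $(\tau,\tau']$, and put

$$
\omega=(U-U_\tau)^2/\sigma_0^2,\qquad A=\mathbb E[(\tau'-\tau)\omega\mid\mathcal F_\tau]\ge0 .
$$

By Lemma 4(a), the interval contributes at least $(1-\eta)\kappa_0\,\mathbb EA$ to $\mathbb E\mathcal L$. We claim that

$$
\mathbb E[\log(\tau'/\tau)\mid\mathcal F_\tau]\le\psi(A)+C_0\eta . \tag{26}
$$

On $\{\tau=\zeta\}$ the left side is zero. On $\{\tau<\zeta\}\in\mathcal F_\tau$, both endpoints are good. Set

$$
X=\sqrt{J_\tau}\,(\hat u_\tau-U_\tau),\qquad X'=\sqrt{J_{\tau'}}\,(\hat u_{\tau'}-U_\tau).
$$

The first line of (13), applied at $\tau'$ and then at $\tau$, gives

$$
\begin{aligned}
1+\mathbb E[X'^2\mid\mathcal F_\tau]&\le(1+C_0\eta)\,\mathbb E[\tau'\omega\mid\mathcal F_\tau]\\
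&=(1+C_0\eta)\big(A+\mathbb E[\tau\omega\mid\mathcal F_\tau]\big)\le(1+C_0\eta)(1+X^2+A),
\end{aligned} \tag{27}
$$

with a larger $C_0$ in the last step.

Now write $\log(\tau'/\tau)=\log(\tau'\omega)-\log(\tau\omega)$, and apply the second line of (13) at both times:

$$
\begin{aligned}
\mathbb E[\log(\tau'/\tau)\mid\mathcal F_\tau]&\le\mathbb E[\psi(X'^2)\mid\mathcal F_\tau]-\psi(X^2)+C_0\eta\\
&\le\psi(X^2+A)-\psi(X^2)+C_0\eta\\
&\le\psi(A)+C_0\eta .
\end{aligned}
$$

The second inequality uses Jensen's inequality, (27) and $(1+x)\psi'(x)\le3$. The third uses concavity and $\psi(0)=0$. This proves (26).

Sum (26) over the $m+1$ intervals, take expectations, and use concavity once more. Since $\mathbb E\log(\zeta/n)=(1-o(1))\log T$,

$$
(1-o(1))\log q\le\psi\Big(\frac{\mathbb E\mathcal L}{(1-\eta)\kappa_0(m+1)}\Big)+C_0\eta .
$$

Invert $\psi$, let $T\to\infty$, and then let $\eta\to0$. This proves (10). ∎

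### A.7. Proof of Corollary 1

For fixed $m$, draw $\hat p_1$ from $\nu$ and run Algorithm I. Theorem 1 is uniform in $\hat p_1$, so this gives the upper bound.

Conversely, let $\nu_T$ be the law of the initial price of any policy. It does not depend on $\theta$. Conditioning on that price in Theorem 2 gives, for each closed ball $B\subset K$,

$$
\sup_{\theta\in K}R(T,\theta)/q\ge\Big\langle\int c_m(p,\cdot)\,\nu_T(dp)\Big\rangle_B-o(1).
$$

The function $c_m$ is uniformly continuous on $\mathcal P\times K$, and the interior of $K$ is dense in $K$. Given $\delta>0$, there is thus a finite family of balls in $K$ with the following property: for each $\theta\in K$, one of them satisfies $|c_m(p,\theta')-c_m(p,\theta)|\le\delta$ for all its points $\theta'$ and all $p$. Maximizing over this family and letting $\delta\to0$ gives the lower bound.

For $m\to\infty$, use Theorems 3 and 4 in the same way, with the continuous function $\kappa$. ∎
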